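# ON THE NUMBER OF CONSTRAINTS NEEDED BY OUTER APPROXIMATIONS ALGORITHMS FOR RANDOMLY PERTURBED NONCONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study outer approximations algorithms for nonconvex semi-infinite programs in which each subproblem is solved only to an arbitrary approximate stationary point, the largest violation is found to within a fixed factor, and the tolerances decrease geometrically. We assume a fixed number $n\ge2$ of variables, bounded iterates, Lipschitz gradients and a Mangasarian–Fromovitz condition. When a random linear term of size $\sigma$ is added to the cost, accuracy $\varepsilon\le\sigma^2$ is reached in the perturbed problem after $O(\sigma^{1-n}\log(2\sigma^2/\varepsilon))$ iterations on average. On certain analytic problems, this many constraints are needed to exclude spurious local minimizers, however the constraints are chosen or dropped. If the constraints are also perturbed, a logarithmic bound holds without any constraint qualification.

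## 1. Introduction

The methods of Cheney and Goldstein [1], Kelley [2], and Blankenship and Falk [3] treat the problem

$$\min\{f(x)\mid \phi(x,\omega)\le0,\ \omega\in\Omega\},\qquad x\in\mathbb R^n, \tag{1}$$

by solving it on a finite subset of $\Omega$, adding a badly violated constraint, and repeating. Their usefulness depends on how large the finite subsets become. Topkis [4] and Eaves and Zangwill [5] showed that some constraints can be discarded when the subproblems are solved exactly. Gonzaga and Polak [6] dealt with the nonconvex case, in which a subroutine can only be expected to return an approximate stationary point. Their dropping schemes make no use of the cost values, and every accumulation point is stationary for (1). Their proof is by compactness. It leaves open how many iterations are needed, how many constraints must be carried, and whether another scheme could carry far fewer.

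The estimates obtained since then are of two kinds. Those of the first kind are polynomial in $1/\varepsilon$, where $\varepsilon$ is the accuracy. A packing argument gives $O(\varepsilon^{-n})$ iterations (Mutapcic and Boyd [7]), the error of a grid is a power of its mesh size (Still [8]), and a sublinear rate is known for convex problems with strongly convex cost [9]. Polynomial bounds are also known for first order methods of a different type, when $\phi$ is concave in $\omega$ [10].

Estimates of the second kind are much faster, but they assume a well behaved solution. Flinth, de Gournay and Weiss [11] obtain an eventual linear rate for a convex class with finitely many nondegenerate active indices. Seidel and Küfer [12] obtain a local quadratic rate with modified subproblems, at a strongly stable point where the problem reduces to a finite one.

In this paper we show that a logarithmic bound holds globally, and without such hypotheses, on average over linear perturbations of the cost. Suppose that the gradients in $x$ are Lipschitz, that the iterates lie in the unit ball and that the Mangasarian–Fromovitz condition holds uniformly. Suppose also that the largest violation is computed to within a fixed factor and that the tolerances decrease geometrically. Add $\langle c,x\rangle$ to the cost, with $c$ uniformly distributed in a ball of radius $\sigma\in[0,1]$. Then, for fixed $n\ge 2$, the expected number of iterates which fail to be $\varepsilon$-stationary for the perturbed problem is at most a constant times

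$$s^{1-n}\log\frac{2s^2}{\varepsilon},\qquad s\triangleq\max\{\sigma,\sqrt\varepsilon\}. \tag{2}$$

This is Theorem 1. It covers the three schemes of [6]. The subroutine may return saddle points, may jump between distant stationary points, and may choose them with knowledge of $c$. The set $\Omega$ is arbitrary, and a continuum of constraints may be active. Theorem 2 removes the constraint qualification, at the price of also perturbing the constraints and of a worse power of $\sigma$.

Theorem 3 shows that (2) is sharp in both $\sigma$ and $\varepsilon$. It gives analytic problems in which every discretization with fewer constraints than a fixed multiple of (2) has a local minimizer with violation greater than $\varepsilon$. Thus the worst case count is of order $\varepsilon^{-(n-1)/2}$, and any fixed amount of noise reduces it to order $\log(1/\varepsilon)$. Over this class of problems, no dropping scheme can improve on either order.

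Averaging over small perturbations of a worst case instance is the smoothed analysis of Spielman and Teng [13]. It is known that almost every linear perturbation makes a finite or a semialgebraic problem nondegenerate [14,15], but we use no result of that type. Our tool is instead a form, for convex functions, of the economic cap covering theorem of Ewald, Larman and Rogers [16] and Bárány and Larman [17], which rests on Macbeath regions. The device of multiplying primal and polar volumes appears in work on polytope approximation, such as [18], and the exponent $(n-1)/2$ is Dudley's for convex bodies [19]. We prove the version of the covering theorem that we need. The new step is to show that each cell of the covering can hold only a few iterates of a given accuracy, and that it can hold one only if $c$ falls in a corresponding cap. Neither fact requires the iterates to minimize anything.

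## 2. An Algorithm Model for Outer Approximations Methods

Let $n\ge2$ and let $B$ be the closed unit ball of $\mathbb R^n$, to which any bounded region can be scaled. Let $\Omega$ be a nonempty set. For $c\in B$ and $\Omega'\subset\Omega$, consider

$$P_{\Omega'}(c):\quad\min\{f(x)+\langle c,x\rangle\mid\phi(x,\omega)\le0,\ \omega\in\Omega'\}. \tag{3}$$

Ordinary inequalities and several functional constraints are included by taking $\Omega$ to be a disjoint union. We define

$$\psi_{\Omega'}(x)\triangleq\max\Big\{0,\sup_{\omega\in\Omega'}\phi(x,\omega)\Big\},\qquad\psi\triangleq\psi_\Omega. \tag{4}$$

A *weight* is a finitely supported function $\mu:\Omega\to[0,\infty)$. Its *mass* is $\sum\mu_\omega$, and we write $\phi_\mu\triangleq\sum\mu_\omega\phi(\cdot,\omega)$. Gradients are taken with respect to $x$, and logarithms are to base 2 unless another base is shown.

**Definition 1:** Let $\beta\ge0$. A point $x$ is *$\beta$-stationary* for $P_{\Omega'}(c)$ if $\psi_{\Omega'}(x)\le\beta$ and there are a $\lambda_0\in[0,1]$ and a weight $\lambda$ on $\Omega'$, of mass $1-\lambda_0$, such that

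$$\phi_\lambda(x)\ge-\beta,\qquad\|\lambda_0(\nabla f(x)+c)+\nabla\phi_\lambda(x)\|^2\le2\beta. \tag{5}$$

□

For $\beta=0$ this is the F. John condition. For finite $\Omega'$, the optimality function (37) of [6] has the dual form

$$\theta_{\Omega'}(x)=\max_{\lambda_0,\lambda}\Big\{\phi_\lambda(x)-\tfrac12\|\lambda_0(\nabla f(x)+c)+\nabla\phi_\lambda(x)\|^2\Big\}-\psi_{\Omega'}(x).$$

Since $\phi_\lambda\le\psi_{\Omega'}$, the test $\theta_{\Omega'}(x)\ge-\beta$, $\psi_{\Omega'}(x)\le\beta$ of Algorithm Model 2 in [6] implies that $x$ is $\beta$-stationary.

**Assumption 1:** There is an $L\ge1$ with the following properties. The functions $f$ and $\phi(\cdot,\omega)$, $\omega\in\Omega$, are differentiable on $\mathbb R^n$. Their gradients are $L$-Lipschitz and have norm at most $L$. Finally, $|\phi|\le L$ on $B\times\Omega$. □

**Assumption 2:** There is a $\gamma\in(0,1]$ such that $\|\nabla\phi_\mu(x)\|\ge\gamma$ whenever $x\in B$, $0<\psi(x)\le\gamma$, and $\mu$ is a weight of mass one with $\phi_\mu(x)\ge-\gamma$. □

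Our conclusions involve only values and gradients at points of $B$. Suppose that $\Omega$ is a compact metric space and that the data and their first two derivatives in $x$ are continuous. Then Assumption 1 can be met by cutting the functions off outside a neighborhood of $B$. In that case Assumption 2 follows, by compactness and Carathéodory's theorem, from the Mangasarian–Fromovitz condition: at no feasible point of $B$ is zero a convex combination of active gradients.

**Algorithm Model.**

*Parameters:* $\delta\in(0,1]$ and a sequence $\beta_i\ge0$ with $\beta_i\to0$.

*Step 0:* Set $i=0$.

*Step 1:* Choose a finite set $\Omega_i\subset\Omega$ such that

$$\psi_{\Omega_i}(x_j)\ge\delta\psi(x_j)-\beta_j\quad\text{for all }j<i. \tag{6}$$

*Step 2:* Choose any $x_i$ which is $\beta_i$-stationary for $P_{\Omega_i}(c)$.

*Step 3:* Increase $i$ by one and return to Step 1. □

A *run* is any finite or infinite sequence of such choices. The choices may depend on $c$.

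In each scheme of [6], the violation at $x_j$ is computed with some error $\eta_j$. The index found is kept permanently if the computed violation exceeds a threshold $\bar\varepsilon_j$. Hence (6) holds with $\delta=1$ and any $\beta_j\ge\eta_j+\bar\varepsilon_j$. Condition (6) also allows the violation to be computed only to within a factor $\delta$, and it allows any constraint to be dropped once others have taken over its role.

For $\varepsilon\in(0,1]$, let

$$N(\varepsilon)\triangleq\#\{i\mid x_i\in B,\ x_i\text{ is not }\varepsilon\text{-stationary for }P_\Omega(c)\},$$

$$I(\varepsilon)\triangleq\#\{i\mid\beta_i>\delta\varepsilon/8\}.$$

For geometrically decreasing tolerances, $I(\varepsilon)=O(\log(2/\varepsilon))$. If the iterates lie in $B$, then at most $N(\varepsilon)$ of them precede the first $\varepsilon$-stationary one. If at most one index is generated per iteration, then at most $N(\varepsilon)$ constraints have been added by that time.

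We shall bound $N(\varepsilon)$ by a quantity which does not depend on the run.

**Definition 2:** Let $t>0$. A *$t$-chain* is a finite sequence of points of $B$ such that

(i) each term $x$ is $t$-stationary for $P_\Omega(c)$ and satisfies $t/2<\psi(x)\le t$;

(ii) whenever $x$ precedes $y$, there is an $\omega\in\Omega$ with

$$\phi(x,\omega)\ge0,\qquad\phi(y,\omega)\le\phi(x,\omega)-\delta t/4. \tag{7}$$

We denote by $\nu_t$ the greatest length of a $t$-chain, and we set

$$V(\varepsilon)\triangleq\sum\{\nu_t\mid t=2^k,\ k\in\mathbb Z,\ t>\varepsilon\}. \tag{8}$$

□

Under Assumption 1, the terms of a $t$-chain are at least $\delta t/(4L)$ apart, and $\psi\le L$ on $B$. Therefore

$$\nu_t\le\Big(1+\frac{8L}{\delta t}\Big)^n,\qquad\text{and }\nu_t=0\text{ for }t\ge2L. \tag{9}$$

This is the usual packing estimate.

**Proposition 1:** Every run satisfies $N(\varepsilon)\le I(\varepsilon)+V(\varepsilon)$.

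**Proof:** Consider an $i$ which is counted in $N(\varepsilon)$ and has $\beta_i\le\delta\varepsilon/8$. The multipliers from Step 2 satisfy (5) with $\beta=\varepsilon$, so we must have $\psi(x_i)>\varepsilon$. Let $t$ be the power of two with $t/2<\psi(x_i)\le t$. Then $t>\varepsilon$, and $x_i$ is $t$-stationary for $P_\Omega(c)$.

Let $j<i$ be two such indices with the same $t$. By (6), some $\omega\in\Omega_i$ has $\phi(x_j,\omega)\ge3\delta t/8$. By Step 2, $\phi(x_i,\omega)\le\delta t/8$. Thus (7) holds, and the iterates belonging to $t$ form a $t$-chain. □

## 3. Upper Bounds on the Number of Iterations and Constraints

We shall show that the mean of $\nu_t$ stays bounded as $t\to0$. For this we need a covering property of convex functions, which we establish first.

We write $|A|$ for the volume of a set $A$, $A^\circ$ for its polar, and $C_n$ for positive constants depending only on $n$. By John's theorem [20], every convex body $A\subset\mathbb R^n$ contains an ellipsoid whose dilation by the factor $n$ about its center contains $A$. Comparison with this ellipsoid gives

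$$C_n^{-1}\le|A|\,|(A-A)^\circ|\le C_n. \tag{10}$$

Let $H:\mathbb R^n\to\mathbb R$ be such that $H-\frac12\|\cdot\|^2$ is convex, and let $|H|\le M$ on $3B$. The conjugate function $H^*$ is finite everywhere. Define

$$D(x,g)\triangleq H(x)+H^*(g)-\langle g,x\rangle=\sup_y\{H(x)+\langle g,y-x\rangle-H(y)\},$$

$$K_t(x)\triangleq\{g\mid D(x,g)\le t\}.$$

Thus $K_t(x)$ is the $t$-subdifferential of $H$ at $x$. The function $D$ is continuous, nonnegative, and convex in each argument. Let $g_x$ denote a subgradient of $H$ at $x$, so that $D(x,g_x)=0$. Strong convexity of $H$ and convexity of $D(x,\cdot)$ give

$$g_x+\sqrt{2t}\,B\subset K_t(x),\qquad K_{at}(x)\subset g_x+a(K_t(x)-g_x)\quad\text{for }a\ge1. \tag{11}$$

Taking $y=x+g/\|g\|$ in the supremum shows that $K_t(x)$ is bounded, and that

$$K_t(x)\subset(2M+1)B\quad\text{for }x\in2B,\ t\le1. \tag{12}$$

**Lemma 1:** For $0<t\le1$,

$$\int_{2B}|K_t(x)|^2\,dx\le C_n(2M+1)^nt^n. \tag{13}$$

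**Proof:** Write a pair of points of $K_t(x)$ as $m+k$ and $m-k$. The integral is then $2^n$ times the volume of

$$\{(x,m,k)\mid x\in2B,\ D(x,m+k)\le t,\ D(x,m-k)\le t\}.$$

Let $(x,m,k)$ belong to this set. Then $m\in(2M+1)B$, and $x$ lies in the compact convex set $A_m\triangleq\{y\in2B\mid D(y,m)\le t\}$.

The expression $D(y,m+k)+D(y,m-k)-2D(y,m)$ does not depend on $y$, and it is at most $2t$ at $y=x$. Hence, for $y\in A_m$, the nonnegative numbers $D(y,m+k)$ and $D(y,m-k)$ have sum at most $4t$. Their difference is

$$H^*(m+k)-H^*(m-k)-2\langle k,y\rangle,$$

which therefore lies in $[-4t,4t]$. It follows that $|\langle k,y-y'\rangle|\le4t$ for all $y,y'\in A_m$, that is, $k\in4t(A_m-A_m)^\circ$.

For fixed $m$, the admissible pairs $(x,k)$ form a null set if $|A_m|=0$. Otherwise, by (10), they form a set of volume at most $C_n(4t)^n$. Integration over $m$ gives (13). □

Fix $t\in(0,1]$, and attach to each point $x$ the norm

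$$\|h\|_x\triangleq t^{-1}\max\{\langle g-g',h\rangle\mid g,g'\in K_t(x)\}.$$

By (11), $\|h\|\le\sqrt t\,\|h\|_x$.

**Lemma 2:** If $\|y-x\|_x\le\tau\le1$, then

$$|D(y,g)-D(x,g)|\le\tau(2t+D(x,g))\quad\text{for all }g. \tag{14}$$

**Proof:** The second inclusion in (11), with $a=1+D(x,g)/t$, gives

$$|\langle g-g_x,y-x\rangle|\le\tau(t+D(x,g)). \tag{15}$$

From the definition of $D$,

$$D(y,g)-D(x,g)=D(y,g_x)-\langle g-g_x,y-x\rangle. \tag{16}$$

Setting $g=g_y$ in (15) and (16), we get $D(y,g_x)+D(x,g_y)\le\tau(t+D(x,g_y))$. Hence $0\le D(y,g_x)\le\tau t$. Now (14) follows from (15) and (16). □

**Proposition 2:** Let $0<t\le1$ and $0<\tau\le1/8$. There are a finite set $Z\subset B$ and sets $E_z\ni z$, $z\in Z$, which cover $B$ and have the following properties.

(i) If $x\in E_z$, then $\|x-z\|\le\sqrt t$.

(ii) If $x\in E_z$ and $a\ge t$, then $K_a(x)\subset K_{2a}(z)$.

(iii) If $x,y\in E_z$ and $g\in K_t(x)$, then $D(y,g)\le D(x,g)+8\tau t$.

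(iv) $\sum_{z\in Z}|K_t(z)|\le C_n\tau^{-n}(2M+1)^n$.

**Proof:** Let $E(x,r)\triangleq\{y\mid\|y-x\|_x\le r\}$. If $y\in E(x,1/8)$ and $a\ge t$, then (14) gives $K_a(y)\subset K_{2a}(x)$ and $K_a(x)\subset K_{2a}(y)$. In view of (11), such a $y$ satisfies

$$\tfrac12\|\cdot\|_x\le\|\cdot\|_y\le2\|\cdot\|_x,\qquad|K_t(y)|\ge2^{-n}|K_t(x)|. \tag{17}$$

The sets $E(z,\tau/8)$, $z\in B$, lie in $2B$. By (12), each contains a Euclidean ball whose radius does not depend on $z$. We can therefore choose a finite $Z\subset B$ which is maximal subject to these sets being pairwise disjoint. Put $E_z\triangleq E(z,\tau)$.

For any $x\in B$, the set $E(x,\tau/8)$ has a point $y$ in common with some $E(z,\tau/8)$, $z\in Z$. By (17), $\|\cdot\|_z\le2\|\cdot\|_y\le4\|\cdot\|_x$. Hence $\|x-z\|_z\le5\tau/8$, and the $E_z$ cover $B$.

Properties (i) and (ii) follow from what has been shown. In (iii) we have $D(z,g)\le2t$. By (14), both $D(x,g)$ and $D(y,g)$ are then within $4\tau t$ of $D(z,g)$.

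Finally, $E(z,\tau/8)$ is a translate of $(\tau t/8)(K_t(z)-K_t(z))^\circ$. From (10) and (17),

$$\int_{E(z,\tau/8)}|K_t(y)|^2\,dy\ge C_n^{-1}(\tau t)^n|K_t(z)|.$$

Summing over $z$ and applying Lemma 1, we obtain (iv). □

The bound in (iv) does not depend on $t$. This is the source of the logarithm in (2).

We now return to our problem, under Assumption 1. Let $\chi$ be one of the two functions $\psi$ and $\bar\psi\triangleq\sup_{\omega\in\Omega}\phi(\cdot,\omega)$. In either case $\chi+\frac L2\|\cdot\|^2$ is a supremum of convex functions. We may therefore apply Proposition 2 with

$$H\triangleq\chi+L\|\cdot\|^2,\qquad M=12L,\qquad\tau=\delta/64. \tag{18}$$

We call the resulting sets $E_z$ *cells*. They do not depend on $c$.

**Lemma 3:** (a) Let $\mu$ be a weight of mass one or, if $\chi=\psi$, of mass at most one. Then for all $x,e\in\mathbb R^n$,

$$D(x,\nabla\phi_\mu(x)+2Lx+e)\le\chi(x)-\phi_\mu(x)+\tfrac12\|e\|^2. \tag{19}$$

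(b) If $x$ and $y$ lie in one cell and $\chi(x)-\phi(x,\omega)\le t$, then

$$\chi(y)-\phi(y,\omega)\le\chi(x)-\phi(x,\omega)+\delta t/8. \tag{20}$$

(c) A cell contains at most $5/\delta$ terms of any $t$-chain.

**Proof:** (a) Since $\chi\ge\phi_\mu$ and $L\ge1$, we have for all $y$

$$H(y)\ge\phi_\mu(x)+L\|x\|^2+\langle\nabla\phi_\mu(x)+2Lx,y-x\rangle+\tfrac12\|y-x\|^2.$$

Substituting this into the supremum which defines $D$ gives (19).

(b) Let $g=\nabla\phi(x,\omega)+2Lx$. By (a), $g\in K_t(x)$. Since $g$ is the gradient at $x$ of the convex function $\phi(\cdot,\omega)+L\|\cdot\|^2$,

$$\begin{aligned}D(y,g)-D(x,g)&=H(y)-H(x)-\langle g,y-x\rangle\\&\ge[\chi(y)-\phi(y,\omega)]-[\chi(x)-\phi(x,\omega)].\end{aligned}$$

By Proposition 2(iii), the left side is at most $\delta t/8$.

(c) At the terms of a chain we have $\chi=\psi$. Let $x$ precede $y$ in one cell, and take $\omega$ as in (7). Then (20) applies, and together with (7) it gives $\psi(y)\le\psi(x)-\delta t/8$. All these values of $\psi$ lie in $(t/2,t]$. Hence the cell contains at most $1+4/\delta\le 5/\delta$ terms. □

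In what follows, $\mathbb E$ denotes the upper integral. The proofs construct Borel majorants, so no question of measurability arises.

**Theorem 1:** Suppose that Assumptions 1 and 2 hold. Let $\sigma\in[0,1]$, $\varepsilon\in(0,1]$ and $s=\max\{\sigma,\sqrt\varepsilon\}$, and let $c$ be uniformly distributed in $\sigma B$. Then

$$\mathbb E\,V(\varepsilon)\le Cs^{1-n}\log\frac{2s^2}\varepsilon, \tag{21}$$

where $C$ depends only on $n$, $L$, $\gamma$ and $\delta$. Consequently,

$$\mathbb E\Big[\sup_{\text{runs}}N(\varepsilon)\Big]\le I(\varepsilon)+Cs^{1-n}\log\frac{2s^2}\varepsilon.$$

**Proof:** The letter $C$ denotes constants of the kind stated. Let $0<t\le\gamma^2/32$, let $\kappa\triangleq\gamma/(8L)$, and form the cells with $\chi=\psi$.

(i) Let $x$ be a term of a $t$-chain, with multipliers $\lambda_0,\lambda$. We claim that $\lambda_0\ge\kappa$. Otherwise $\lambda_0<1/2$, and the weight $\mu=\lambda/(1-\lambda_0)$ has mass one and satisfies

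$$\phi_\mu(x)\ge-2t\ge-\gamma,\qquad\|\nabla\phi_\mu(x)\|\le2\big(\sqrt{2t}+2L\lambda_0\big)<\gamma.$$

This contradicts Assumption 2.

(ii) Suppose that this term $x$ lies in $E_z$. Now let $\mu=(\kappa/\lambda_0)\lambda$, a weight of mass at most one. By (5), $\phi_\mu(x)\ge-t$, and the vector $r\triangleq\kappa(\nabla f(x)+c)+\nabla\phi_\mu(x)$ has norm at most $\sqrt{2t}$. Put

$$g\triangleq2Lz-\kappa(\nabla f(z)+c).$$

Then $g=\nabla\phi_\mu(x)+2Lx+e$, where

$$e=2L(z-x)-\kappa(\nabla f(z)-\nabla f(x))-r,\qquad\|e\|\le(3L+\sqrt2)\sqrt t.$$

By (19), $D(x,g)\le2t+10L^2t\le12L^2t$. By Proposition 2(ii), $g\in K_{24L^2t}(z)$. In other words,

$$c\in W_z\triangleq\kappa^{-1}\big(2Lz-K_{24L^2t}(z)\big)-\nabla f(z). \tag{22}$$

The convex bodies $W_z$ do not depend on $c$. Let $Z'$ be the set of those $z$ whose cells contain a point $x\in B$ with $0<\psi(x)\le t$. This set does not depend on $c$ either. Lemma 3(c), (11) and Proposition 2(iv) yield

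$$\nu_t\le\frac5\delta\sum_{z\in Z'}\mathbf 1_{W_z}(c),\qquad\sum_{z\in Z'}|W_z|\le C. \tag{23}$$

(iii) We estimate the probability that $c\in W_z$, for $z\in Z'$. Take $x\in E_z\cap B$ with $0<\psi(x)\le t$, and take $\omega$ with $\phi(x,\omega)>0$. By Assumption 2, $\|\nabla\phi(x,\omega)\|\ge\gamma$. By (19), applied to the zero weight and to the unit mass at $\omega$, both $2Lx$ and $2Lx+\nabla\phi(x,\omega)$ belong to $K_t(x)\subset K_{2t}(z)$. Hence $W_z$ contains a segment of length $\gamma$.

Project $W_z$ orthogonally along this segment, and let $a_z$ be the $(n-1)$-dimensional volume of the projection. The length of the chord of $W_z$ over a point of the projection is a nonnegative concave function, whose maximum is at least $\gamma$. Comparison with a cone gives

$$|W_z|\ge\gamma a_z/n. \tag{24}$$

If $\sigma\ge\sqrt t$, we use $|W_z\cap\sigma B|\le2\sigma a_z$ to obtain $\Pr(c\in W_z)\le C_na_z\sigma^{1-n}$. If $\sigma<\sqrt t$, we use the fact that, by (11), $W_z$ contains a ball of radius $\sqrt t$. This gives $\Pr(c\in W_z)\le1\le C_na_zt^{(1-n)/2}$. In either case, (23) and (24) show that

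$$\mathbb E\,\nu_t\le C\max\{\sigma,\sqrt t\}^{1-n}. \tag{25}$$

(iv) It remains to sum over the powers of two $t>\varepsilon$. By (9), those with $t>\gamma^2/32$ contribute at most $C$. For the others we use (25). Since $n\ge2$, those with $t>s^2$ are dominated by a geometric series with sum at most $Cs^{1-n}$. Values with $\varepsilon<t\le s^2$ occur only when $s=\sigma$. There are at most $\log(2s^2/\varepsilon)$ of them, and each contributes at most $Cs^{1-n}$. This proves (21). The last assertion follows from Proposition 1. □

A perturbation of the cost has no effect on F. John points with $\lambda_0=0$, which is why Assumption 2 was needed. It can be omitted if the constraints are perturbed as well.

**Theorem 2:** Suppose that Assumption 1 holds, and let $\sigma,\varepsilon\in(0,1]$. Let $c,c'\in\sigma B$ and $b\in[-\sigma,\sigma]$ be independent and uniformly distributed. Replace $\phi$ in (3) by

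$$\tilde\phi(x,\omega)\triangleq\phi(x,\omega)+\langle c',x\rangle+b.$$

Then, for the resulting problem,

$$\mathbb E\,V(\varepsilon)\le C\sigma^{-n-1}\log(2/\varepsilon), \tag{26}$$

where $C$ depends only on $n$, $L$ and $\delta$.

**Proof:** Let $0<t\le1$, and form the cells with the unperturbed function $\chi=\bar\psi$. Let $\tilde\psi$ be the violation function (4) of the perturbed problem. Wherever $\tilde\psi>0$, we have

$$\tilde\psi=\chi+\langle c',\cdot\rangle+b,\qquad\tilde\psi-\tilde\phi(\cdot,\omega)=\chi-\phi(\cdot,\omega). \tag{27}$$

Thus, at the terms of a perturbed chain, (20) holds with $\tilde\psi,\tilde\phi$ in place of $\chi,\phi$. As in Lemma 3(c), each cell contains at most $5/\delta$ such terms.

For each $z$, fix an $\omega_z$ with $\chi(z)-\phi(z,\omega_z)\le t$. By (20), $\chi-\phi(\cdot,\omega_z)\le2t$ on $E_z$. Put $F_z\triangleq\nabla f-\nabla\phi(\cdot,\omega_z)$. This map is $2L$-Lipschitz and has norm at most $2L$.

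Suppose that $E_z$ contains a term $x$ of a perturbed $t$-chain, with multipliers $\lambda_0,\lambda$. Let $\mu$ be the weight of mass one obtained by adding to $\lambda$ a mass $\lambda_0$ at $\omega_z$. By (5) and (27),

$$\chi(x)-\phi_\mu(x)\le(1-\lambda_0)\tilde\psi(x)-\tilde\phi_\lambda(x)+2t\le4t,$$

and

$$\nabla\phi_\mu(x)=r-\lambda_0F_z(x)-\lambda_0c-(1-\lambda_0)c'\quad\text{with }\|r\|\le\sqrt{2t}.$$

Choose $\alpha\in[0,1]\cap\sqrt t\,\mathbb Z$ with $|\alpha-\lambda_0|\le\sqrt t$, and put

$$g\triangleq2Lz-\alpha F_z(z)-\alpha c-(1-\alpha)c'.$$

Then $g=\nabla\phi_\mu(x)+2Lx+e$, where

$$e=2L(z-x)-r+\lambda_0F_z(x)-\alpha F_z(z)+(\lambda_0-\alpha)(c-c'),\qquad\|e\|\le10L\sqrt t.$$

By (19), $D(x,g)\le54L^2t$. Proposition 2(ii) now gives

$$\alpha c+(1-\alpha)c'\in2Lz-\alpha F_z(z)-K_{108L^2t}(z). \tag{28}$$

Moreover, $0<\tilde\psi(x)\le t$ and $\|x-z\|\le\sqrt t$, so (27) gives

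$$|\chi(z)+\langle c',z\rangle+b|\le3L\sqrt t. \tag{29}$$

Fix $z$ and $\alpha$. One of $\alpha$ and $1-\alpha$ is at least $1/2$, so the density of $\alpha c+(1-\alpha)c'$ is at most $2^n/|\sigma B|$. By (11), the event (28) has probability at most $C\sigma^{-n}|K_t(z)|$. Given $c$ and $c'$, the event (29) has probability at most $3L\sqrt t/\sigma$. There are at most $2/\sqrt t$ values of $\alpha$. Summing over $\alpha$ and $z$ and using Proposition 2(iv), we obtain

$$\mathbb E\,\nu_t\le C\sigma^{-n-1}. \tag{30}$$

The values $t>1$ are covered by (9), with $L+2$ in place of $L$. Summation over $t$ gives (26). □

Gonzaga and Polak remark that their second scheme, with well chosen thresholds, should add constraints only rarely. The next result confirms this on average.

**Corollary 1:** Let the problem be as in Theorem 1, with $\sigma>0$, or as in Theorem 2. Let $1\ge\varepsilon_0\ge\varepsilon_1\ge\cdots>0$. Suppose that, for every $i$,

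(i) $x_i\in B$ is $(\delta\varepsilon_i/4)$-stationary for $P_{\Omega_i}(c)$;

(ii) an index $\omega_i$ is computed, with $\phi(x_i,\omega_i)\ge\delta\psi(x_i)$ if $\psi(x_i)>0$;

(iii) $\Omega_{i+1}=\Omega_i\cup\{\omega_i\}$ if $\phi(x_i,\omega_i)>\varepsilon_i$, and $\Omega_{i+1}=\Omega_i$ otherwise.

Here $\phi$ and $\psi$ refer to the perturbed problem. Then $\#\Omega_{k+1}\le\#\Omega_0+V(\varepsilon_k)$. In particular, if $\varepsilon_i=1/(i+1)$, the expected number of constraints added in $k$ iterations is $O(\log k)$.

**Proof:** Consider the $i\le k$ at which an index is added, and group them by the power of two $t$ with $t/2<\psi(x_i)\le t$. For each of them, $t>\varepsilon_i\ge\varepsilon_k$, and $x_i$ is $t$-stationary for $P_\Omega(c)$. If $j<i$ lie in the same group, then $\phi(x_j,\omega_j)\ge\delta t/2$ and $\phi(x_i,\omega_j)\le\delta t/4$. Hence each group is a $t$-chain. □

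The bounds on the mean also give rates for individual problems. In part (b) below, we use only two properties of an o-minimal structure on the real field [21]. Sets described by first order formulas in definable sets are definable, and every definable subset of $\mathbb R$ is a finite union of points and intervals. Semialgebraic data are covered, and so are analytic data on a compact box $\Omega$.

**Corollary 2:** Under the hypotheses of Theorem 1, the following statements hold for almost every $c\in B$. Under those of Theorem 2, they hold for almost every $(c,c',b)\in B\times B\times[-1,1]$. The implied constants may depend on the perturbation.

(a) $V(\varepsilon)=O\big(\log(1/\varepsilon)\,(\log\log(1/\varepsilon))^2\big)$ as $\varepsilon\to0$.

(b) If $\Omega\subset\mathbb R^p$ and the restrictions of $f$ to $B$ and of $\phi$ to $B\times\Omega$ are definable in an o-minimal structure, then $V(\varepsilon)=O(\log(1/\varepsilon))$.

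**Proof:** Take $\sigma=1$. The proofs of (25) and (30), together with (9), provide Borel majorants of the $\nu_t$ whose means are bounded uniformly in $t$.

(a) The series $\sum_{j\ge1}j^{-2}2^{-j}V(2^{-2^j})$ has an integrable majorant. Its terms are therefore bounded for almost every perturbation. Since $V$ is monotone, (a) follows.

(b) By Fatou's lemma, $\liminf_{k\to\infty}\nu_{2^{-k}}<\infty$ for almost every perturbation. Fix such a perturbation. There is then an integer $m$ for which the set $T\triangleq\{t>0\mid\nu_t<m\}$ has zero as an accumulation point.

By Carathéodory's theorem, the weights in (5) need at most $n+2$ points of support. Hence the existence of a $t$-chain of length $m$ is a first order condition on $t$, and $T$ is definable. It must therefore contain an interval $(0,t_1)$. By (9), $\nu_t$ is also bounded for $t\ge t_1$. Thus $\sup_t\nu_t<\infty$, and (b) follows from (8). □

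In case (b), with geometric tolerances and iterates in $B$, the accuracy of the best of the first $k$ iterates therefore converges to zero at least linearly, in every run.

## 4. Lower Bounds for Constraint Dropping Schemes

The preceding bounds hold even if no constraint is ever dropped, so one may hope that a good dropping scheme would need far fewer constraints. The next theorem rules this out over the class of problems considered. It applies to every finite subset of $\Omega$, including one chosen with full knowledge of the problem and of $c$.

**Theorem 3:** For every $n\ge2$ there are constants $L_n$ and $a_n>0$ with the following property. Let $0\le\sigma\le1/16$, $0<\varepsilon\le1/256$ and $s=\max\{\sigma,\sqrt\varepsilon\}$. Then there is a problem with linear $f$, analytic $\phi$ and $\Omega=[-1,1]^{n-1}$, satisfying Assumptions 1 and 2 with $L=L_n$ and $\gamma=1$, for which the following holds. For every $c\in\sigma B$ and every nonempty finite $\Omega'\subset\Omega$ with

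$$\#\Omega'<a_ns^{1-n}\log\frac{2s^2}\varepsilon, \tag{31}$$

the problem $P_{\Omega'}(c)$ has a local minimizer $x\in B$ with $\psi(x)>\varepsilon$.

**Proof:** Write $x=(u,\xi)\in\mathbb R^{n-1}\times\mathbb R$ and $c=(c_u,c_\xi)$. Let $\rho\triangleq4s\le1/4$, and define

$$p(v)\triangleq12\sum_{k=1}^{n-1}(1-\cos v_k),\qquad q(v)\triangleq\frac{64\|v\|^2}{1+64\|v\|^2},$$

$$f(x)\triangleq\xi,\qquad\phi(x,\omega)\triangleq\rho^2\Big[p\Big(\frac u\rho\Big)-q\Big(\frac{u-\omega}\rho\Big)\Big]-\xi. \tag{32}$$

The functions $p$ and $q$ and their first two derivatives are bounded. Hence Assumption 1 holds with a constant depending only on $n$. Since $\partial\phi/\partial\xi=-1$, Assumption 2 holds with $\gamma=1$.

Suppose that every local minimizer of $P_{\Omega'}(c)$ in $B$ has $\psi\le\varepsilon$. We shall bound $\#\Omega'$ from below.

(i) Put $v=u/\rho$ and

$$d(v)\triangleq\min_{\omega\in\Omega'}q(v-\omega/\rho),\qquad G(v)\triangleq p(v)+\langle a,v\rangle,\qquad a\triangleq\frac{c_u}{\rho(1+c_\xi)}.$$

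Then $0\le d<1$ and $\|a\|\le1$. For given $v$, the best feasible value of $\xi$ in $P_{\Omega'}(c)$ is $\rho^2(p(v)-d(v))$. At the resulting point the cost is $(1+c_\xi)\rho^2(G(v)-d(v))$. If $\rho v\in\Omega$, the violation $\psi$ at this point is $\rho^2d(v)$.

(ii) Let $w\in2\pi\mathbb Z^{n-1}$ satisfy $\|w\|\le1/(4\rho)$, and let $U_w$ be the closed unit ball about $w$. These balls are disjoint, and there are at least $C_n^{-1}s^{1-n}$ of them. On $U_w$ we have $4\|v-w\|^2\le p(v)\le6\|v-w\|^2$, and hence

$$G(v)-G(w)\ge4\|v-w\|^2-\|v-w\|. \tag{33}$$

Let $v^*$ minimize $G$ on $U_w$, and let $\hat v$ minimize $G-d$ on $U_w$. By (33), $\|v^*-w\|\le1/4$, so that $\nabla G(v^*)=0$.

On the boundary of $U_w$ we have $G-d>G(w)+2$. Hence $\hat v$ is an interior point, and it gives a local minimizer $(u,\xi)$ of $P_{\Omega'}(c)$. This minimizer lies in $B$, because $\|u\|\le1/2$ and $|\xi|\le6\rho^2<1/2$. By our supposition,

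$$d(\hat v)\le\eta\triangleq\varepsilon/\rho^2\le1/16.$$

Consequently, $G(v)-d(v)\ge G(\hat v)-d(\hat v)\ge G(v^*)-\eta$ for all $v\in U_w$. The Hessian of $G$ has norm at most 12, and therefore

$$d(v)\le\eta+6\|v-v^*\|^2\quad\text{for all }v\in U_w. \tag{34}$$

(iii) Let $r=4^{-k}$, where $k$ is an integer with $1\le k\le\log_{16}(1/\eta)$. Take any $v$ with $\|v-v^*\|=r$. Since $\eta\le r^2$, (34) provides an $\omega\in\Omega'$ with $q(v-\omega/\rho)\le7r^2<1/2$. Now $q(y)\ge32\|y\|^2$ whenever $q(y)<1/2$. Hence $\|v-\omega/\rho\|<r/2$, and

$$r/2<\|\omega/\rho-v^*\|<3r/2.$$

For different $k$ these shells are disjoint, and all of them lie in $U_w$. Thus $U_w$ contains at least

$$\lfloor\log_{16}(1/\eta)\rfloor=1+\lfloor\log_{16}(s^2/\varepsilon)\rfloor\ge\tfrac15\log(2s^2/\varepsilon)$$

points of $\Omega'/\rho$. Summing over $w$, we contradict (31) for a suitable $a_n$. □

The local minimizers in Theorem 3 are $0$-stationary, so they pass the test in Step 2 for every tolerance. Consider an algorithm which starts with one index and adds one per iteration. Its subroutine may return such a minimizer for as long as (31) holds. Hence the iteration bound of Theorem 1 is also sharp.

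Global solution of the subproblems does not remove the logarithm. If the ordinary constraint $\|u\|^2\le\rho^2$ is added to (32) and kept in every subproblem, then the global minimizers correspond to the points $\hat v$ for $w=0$. Part (iii) shows that none of them has violation at most $\varepsilon$ unless $\#\Omega'\ge\frac15\log(2s^2/\varepsilon)$.

The convergence theory in [6] assumes only continuous differentiability. Our last result shows that the logarithmic bound fails under that hypothesis, and even when the gradients are Hölder continuous with any exponent less than one.

**Proposition 3:** Let $0<\alpha<1$. In (32), take $\rho=1/4$ and replace $q$ by $q(v)=\|v\|^{1+\alpha}/(1+\|v\|^{1+\alpha})$, so that $\nabla\phi$ is $\alpha$-Hölder continuous. Let $\|c\|\le1/16$ and $0<\varepsilon\le1/256$. Suppose that $\Omega'$ is finite and nonempty, and that every local minimizer of $P_{\Omega'}(c)$ in $B$ has $\psi\le\varepsilon$. Then

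$$\#\Omega'\ge C_n^{-1}\,\varepsilon^{-\frac{(n-1)(1-\alpha)}{2(1+\alpha)}}.$$

**Proof:** Parts (i) and (ii) of the preceding proof use only the facts that $q$ is continuous, $0\le q<1$ and $q(0)=0$. Hence (34) holds for $w=0$, with $\eta=16\varepsilon$. On the ball of radius $\sqrt\eta$ about $v^*$, it gives $d\le7\eta<1/2$. This ball is therefore covered by the balls of radius $(14\eta)^{1/(1+\alpha)}$ about the points of $\Omega'/\rho$. Comparison of volumes gives the result. □

## Conclusion

For bounded problems in a fixed number of variables, with Lipschitz gradients and a uniform constraint qualification, (2) gives the exact order of the number of constraints needed in the worst case, averaged over the perturbation, when the local subroutine is arbitrary. The schemes of Gonzaga and Polak, run with geometric tolerances, attain this order. The proofs of the upper bounds use $\nabla f$ only as a bounded Lipschitz vector field. They therefore apply equally to the F. John systems of variational inequalities with semi-infinite constraints, monotone or not.

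The bounds count iterations and constraints, and they do not include the work of solving a subproblem or of maximizing over $\Omega$. They refer to the perturbed problem, whose stationary points are in general only $\sigma^2$-stationary for the original one. Their exponential dependence on $n$, through the factor $s^{1-n}$, is unavoidable by Theorem 3. We have not determined whether the iterated logarithm in Corollary 2(a) can be removed for data which are not definable.
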